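\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\begin{center}
{\LARGE\textbf{Optimal rates for image classification using fully connected neural networks under the hierarchical max-pooling model}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
If the a posteriori probability satisfies a $p$-smooth hierarchical max-pooling model, convolutional neural networks (CNNs) classify at the rate $n^{-p/(2p+4)}$, up to logarithms of the sample size $n$ and the number $d$ of pixels. The model was meant to explain why CNNs outperform fully connected networks, but the rate of the latter as a function of $n$ and $d$ has remained unknown. We show that, up to logarithmic factors, it is
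\[
n^{-p/(2p+4)}+d/\sqrt n \qquad (d\le\sqrt n).
\]
This rate is attained by a ReLU network without weight sharing or sparsity, whose weights are drawn from the Gibbs distribution of the cross-entropy loss with weight decay. No rotation equivariant method does better, including stochastic gradient descent from a Gaussian initialisation. The price of omitting convolutions is therefore additive, and CNNs are superior precisely when $d$ exceeds $n^{1/(p+2)}$. The main step is to show that a deep network with independent Gaussian weights approximates the model to accuracy $\eps$ with probability at least $\exp(-d^2-\eps^{-4/p})$, up to logarithmic factors in the exponent.
\end{abstract}

\section{Introduction}
Convolutional neural networks (CNNs) usually classify images much better than fully connected neural networks (FNNs). The common explanation is weight sharing: a CNN learns a detector once, whereas an FNN has to learn it again at every position. The hierarchical max-pooling model of Kohler, Krzy\.zak and Walter (2022) is a nonparametric setting in which this can be examined. These authors proved that CNNs fitted by least squares have excess risk of order at most
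\begin{equation}\label{cnn}
\sqrt{\log d}\cdot(\log n)^2\cdot n^{-p/(2p+4)}
\end{equation}
on images with $d$ pixels. Kohler and Langer (2025) treated the cross-entropy loss, and Kohler, Krzy\.zak and S\"anger (2024) stochastic gradient descent. A stated aim of this work is to identify situations in which CNNs outperform FNNs. However, it contains only upper bounds for CNNs, and for fixed $d$ FNNs also adapt to compositional structure (Kohler and Langer (2021)). The comparison thus depends on the role of $d$. In their Remark 4, Kohler, Krzy\.zak and Walter (2022) observe that the available $L_2$ bound for FNNs grows linearly in $d$, and suggest this as a reason for the advantage of CNNs.

Several other results point to a multiplicative advantage. Approximation results transfer between the two architectures with factors depending on $d$ (Petersen and Voigtlaender (2020)). For kernel methods, invariance under a group can multiply the effective sample size by the size of the group (Mei, Misiakiewicz and Montanari (2021), Bietti, Venturi and Bruna (2021)). Lower bounds for FNNs must restrict the training method, since an FNN can imitate a CNN. Following Ng (2004), one uses that gradient descent is equivariant under rotations of the input. In this way Li, Zhang and Arora (2021) and Wang and Wu (2023) showed that certain polynomial tasks need order $d^2$ observations, and Lahoti et al.\ (2024) obtained separations by factors of the number of patches in a Gaussian mixture. These tasks are parametric. They do not show whether the dimension multiplies the nonparametric part of the risk.

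In this paper we determine the rate of FNNs in the hierarchical max-pooling model jointly in $n$ and $d$, and find that it does not. Up to logarithmic factors, a small excess risk $\eps$ requires
\[
\eps^{-2-4/p}\quad\text{observations for CNNs},\qquad
\eps^{-2-4/p}+d^2\eps^{-2}\quad\text{observations for FNNs}.
\]
So an FNN pays for the detector only once. Our estimate is a draw from a tempered posterior with a Gaussian prior. Posteriors for dense networks with such priors were studied for fixed input dimension by Kong and Kim (2025).

That many copies of a function can be as cheap as one is known for Boolean circuits (Uhlig (1974)). There one counts gates. In a dense network with Gaussian weights, a weight that has to vanish costs as much as any other, and so does every digit of precision. Our construction has to control both costs. It borrows the distribution of requests over subtables from batch codes (Ishai et al.\ (2004)), routing by sorting from parallel computing (Nassimi and Sahni (1981)), and the packing of several values into one polynomial from cryptography (Franklin and Yung (1992), Smart and Vercauteren (2014)). Storing digits in one neuron or weight goes back to Siegelmann and Sontag (1995), Bartlett, Maiorov and Meir (1998) and Yarotsky (2018).

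\section{Problem Setting}
\subsection{Image classification}
Let $d=d_1d_2$. We identify a $d_1\times d_2$ image with a vector in $\R^d$. Let $(\bX,Y)$, $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$, $n\ge2$, be independent and identically distributed with values in $[0,1]^d\times\{-1,1\}$. Set $\eta(\bx)=\PROB\{Y=1|\bX=\bx\}$ and $f^*=2\eta-1$. A function $f$ predicts $\sgn f(\bx)$, where $\sgn 0=-1$. Its misclassification probability exceeds the smallest possible one by the \textit{excess risk}
\[
\mathcal E(f,f^*)=\int|2\eta-1|\cdot\mathds 1\{\sgn f\ne\sgn f^*\}\,d\PROB_\bX .
\]
The cross-entropy loss is $\varphi(z)=\log(1+e^{-z})$. The risk $\mathcal E^\varphi(f)=\EXP\varphi(Yf(\bX))$ is minimised by $f^*_\varphi=\log(\eta/(1-\eta))$, which may be infinite. We write $\clip_a z=\max\{-a,\min\{a,z\}\}$ and $f^\circ=\clip_1f^*_\varphi$.

\subsection{Hierarchical max-pooling model}
\begin{definition}
Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. A function on $\R^4$ is \textbf{$(p,C)$-smooth} if its partial derivatives of orders $1,\dots,q$ are bounded by $C$ and those of order $q$ are H\"older continuous with exponent $s$ and constant $C$.
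\end{definition}
For functions with values in $[0,1]$ the first requirement follows from the second after a change of $C$. Hence the next definition gives the model of Kohler and Langer (2025).

\begin{definition}
The \textbf{hierarchical model} of level $0$ is the value of a single pixel. A hierarchical model of level $k\ge1$ is a function of a $2^k\times2^k$ image of the form
\[
f(\bx)=g\big(f_1(\bx_{1,1}),f_2(\bx_{2,1}),f_3(\bx_{1,2}),f_4(\bx_{2,2})\big).
\]
Here the $\bx_{i,j}$ are the four quadrants of $\bx$, the $f_i$ are hierarchical models of level $k-1$, and $g:\R^4\to[0,1]$ is $(p,C)$-smooth.

Let $2^l\le\min\{d_1,d_2\}$ and let $\W$ be the set of all $2^l\times2^l$ windows of the image. A \textbf{$(p,C)$-smooth hierarchical max-pooling model of level $l$} is a function $\bx\mapsto\max_{w\in\W}f(\bx_w)$, where $f$ is a hierarchical model of level $l$.
\end{definition}
Note that $4^{-l}d\le|\W|\le d$.

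\subsection{Fully connected neural networks}
Let $\sigma(z)=\max\{z,0\}$. An FNN with $L$ hidden layers of $r$ neurons each is a function
\[
F_\theta(\bx)=\mathbf W_L\,\sigma\big(\cdots\sigma(\mathbf W_0\bx+\mathbf v_0)\cdots\big)+v_L\in\R .
\]
The vector $\theta$ collects all entries of the matrices and shifts, which we call weights. They are not constrained in any way. Set $f_\theta=\clip_1F_\theta$. Under the prior $\Pi$ the weights are independent and $N(0,\tau^2)$ distributed. Fix $\beta\in(0,1)$, and let $\hat\Pi$ be the distribution with Lebesgue density proportional to
\begin{equation}\label{gibbs}
\exp\Big(-\beta\sum_{i=1}^n\varphi\big(Y_if_\theta(\bX_i)\big)-\frac{\|\theta\|^2}{2\tau^2}\Big).
\end{equation}
This is the Gibbs distribution of the cross-entropy loss with weight decay. Our estimate is $\hat f_n^{FNN}=f_{\hat\theta}$, where $\hat\theta$ is drawn from $\hat\Pi$.

\begin{definition}
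A possibly randomised classifier, defined for inputs in $\R^d$, is \textbf{rotation equivariant} if the following holds for every orthogonal matrix $O$, all data and all $\bx$. Its prediction at $O\bx$ from the data $(O\bx_i,y_i)_{i\le n}$ has the same distribution as its prediction at $\bx$ from the data $(\bx_i,y_i)_{i\le n}$.
\end{definition}
The substitution $\mathbf W_0\mapsto\mathbf W_0O^\top$ shows that $\hat f_n^{FNN}$ is rotation equivariant. So is an FNN of any width and depth trained from a Gaussian initialisation by gradient descent or stochastic gradient descent, with any loss and with or without weight decay (cf.\ Li, Zhang and Arora (2021)). Coordinatewise methods such as Adam or $L_1$ penalties do not have this property.

\section{Main Result}
Throughout, $\Lambda=\log(nd)>2$. The symbols $c,c',c_0,c_1,\dots$ and $O(\cdot)$ denote positive constants that depend only on $p,C,l$ and $\beta$, and never on $n$ or the image size. The values of $c$ and $c'$ may change from line to line.

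\begin{ass}\label{a1}
The a posteriori probability $\eta$ is a $(p,C)$-smooth hierarchical max-pooling model of level $l\ge1$, where $p\ge1$ and $C>0$.
\end{ass}
Let $\mathcal P$ be the set of all distributions on $[0,1]^d\times\{-1,1\}$ that satisfy Assumption \ref{a1}. The second assumption concerns the network.
\begin{ass}\label{a2}
For a sufficiently large constant $c_1$,
\[
L\ge\Lambda^{c_1}\sqrt d,\qquad
r\ge\Lambda^{c_1}\Big(d+\frac{n^{1/(p+2)}}{\sqrt d}\Big),\qquad
\frac1r\le\tau^2\le1 .
\]
\end{ass}
The usual variances $1/r$ and $2/r$ are allowed.

\begin{theorem}\label{th1}
\textbf{a)} If Assumption \ref{a2} holds, then
\[
\sup_{\PROB\in\mathcal P}\EXP\{\mathcal E(\hat f_n^{FNN},f^*)\}\le\Lambda^{c_2}\Big(n^{-\frac p{2p+4}}+\frac{r+L}{\sqrt n}\Big).
\]
If in addition $r,L\le\Lambda^{c_1+1}(d+n^{1/(p+2)})$, then
\[
\sup_{\PROB\in\mathcal P}\EXP\{\mathcal E(\hat f_n^{FNN},f^*)\}\le\Lambda^{c_3}\Big(n^{-\frac p{2p+4}}+\frac d{\sqrt n}\Big).
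\]
\textbf{b)} Every rotation equivariant classifier $\hat f_n$ satisfies
\[
\sup_{\PROB\in\mathcal P}\EXP\{\mathcal E(\hat f_n,f^*)\}\ge c_4\Big(n^{-\frac p{2p+4}}+\min\Big\{\frac d{\sqrt n},\Lambda^{-p}\Big\}\Big).
\]
Without its second term this bound holds for every classifier.

The expectations are over the data and the randomisation of the classifier.
\end{theorem}

\begin{remark}
Together with \eqref{cnn}, the theorem gives three regimes, up to logarithmic factors. For $d\le n^{1/(p+2)}$, FNNs attain the minimax rate, just as CNNs do. For $n^{1/(p+2)}\ll d\ll\sqrt n$, they converge at the strictly slower rate $d/\sqrt n$. For $d\ge\sqrt n$, no rotation equivariant method has a polynomial rate, while the rate of CNNs is unchanged as long as $d$ is polynomial in $n$.
\end{remark}

\begin{remark}
Consider gradient descent on the penalised loss in \eqref{gibbs} with Gaussian noise and a Metropolis correction, started from $\Pi$. It is rotation equivariant, so part b) applies after any number of steps. Its proposal density is positive, so its law converges to $\hat\Pi$ in total variation (Tierney (1994)), and part a) holds in the limit. We make no claim about the number of steps needed.
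\end{remark}

\begin{remark}
Part a) contains the sum $r+L$ where bounds based on the VC dimension contain the product $rL$ (Bartlett et al.\ (2019)). Even for the smallest admissible network, such bounds would give $d^{3/2}$ in place of $d$. Our networks have at least $d^{5/2}$ weights, so they are overparametrised for $d>n^{2/5}$. We do not know whether the unpenalised empirical risk minimiser attains the optimal rate.
\end{remark}

\noindent\textbf{On the proof.}
Part a) rests on the following bound, which replaces the usual sum of approximation and generalisation error. Its proof follows Zhang (2006) and Gr\"unwald and Mehta (2020).

\begin{lemma}\label{le1}
For every measurable set $\Theta$ of weight vectors with $\Pi(\Theta)>0$,
\[
\big(\EXP\{\mathcal E(\hat f_n^{FNN},f^*)\}\big)^2\le c_5\Big(\sup_{\theta\in\Theta}\big(\mathcal E^\varphi(f_\theta)-\mathcal E^\varphi(f^\circ)\big)+\frac1n\log\frac1{\Pi(\Theta)}\Big).
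\]
\end{lemma}
We therefore need a set of good networks with large Gaussian measure. It is constructed in Section 4. Section 5 contains the main step for part b). The proofs are in the appendix.

\section{Approximation error}
Set
\[
\eps=n^{-p/(2p+4)},\qquad K=\eps^{-4/p}=n\eps^2,\qquad U=d+\sqrt K,
\]
and write $a\preceq b$ if $a\le\Lambda^cb$.

Up to accuracy $\eps$, the functions $g$ of the model are described by a table of $O(K)$ Taylor coefficients. Computing $\eta(\bx)$ requires $O(d)$ entries of this table. To bound $\Pi(\Theta)$ we count, roughly, the digits of $\theta$ that must be prescribed. One table for each window costs $dK$ digits. Splitting one table into $d$ matrices that are read side by side does not help: the layer then has $\sqrt{dK}$ neurons, and again $dK$ weights, most of them zeros. To reach $U^2\asymp d^2+K$, we read $\sqrt d$ matrices one after the other, and let each of them answer $\sqrt d$ requests at once.

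In this section and its proofs, a \textit{network} is a composition of layers $\bz\mapsto\sigma(\mathbf W\bz+\mathbf v)$ with weights bounded by $\exp(\Lambda^c)$. Its depth is the number of layers. Its width is the largest dimension that occurs, including that of the input.

Fix a prime $Q\in[(nd)^{c_0},2(nd)^{c_0}]$ with a large integer $c_0$, and a power of two $\Gamma\in(Q^9,2Q^9]$. Set $\xi=1/(4\Gamma)$. A \textit{letter} is an element of $\{0,\dots,\Gamma-1\}$. A \textit{word of length $b$} is a real number
\[
[a_0,\dots,a_{b-1}]=\sum_{k<b}a_k\xi^k
\]
with letters $a_k$. Appending zeros does not change it, and a letter is a word of length one.

\begin{definition}
A \textbf{stage of order $b$}, where $1\le b\preceq\sqrt d$, is a network of depth $\preceq b$ and width $\preceq\min\{U/b,\ d+\sqrt{K/d}\}$. A \textbf{program} on a given set of inputs is a composition of $\preceq1$ stages such that, on these inputs, every stage of order $b$ receives and returns vectors of words of length at most $4b$. The input of the first stage is exempt from this condition.
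\end{definition}

Thus wide stages are shallow and handle short words, while deep stages are narrow and handle long words. The next lemma reads order $d$ different matrices.

\begin{lemma}\label{le2}
Let $A$ and $B$ be powers of two with $\sqrt d\le B=O(\sqrt d)$ and $A=O(1+\sqrt{K/d})$. Let $T_{\rho,k}\in\{0,\dots,Q-1\}^{A\times A}$ for $\rho,k\in\{1,\dots,B\}$. There is a program which maps every family of index pairs $(i_{\rho,k},j_{\rho,k})_{\rho,k}$ to $(T_{\rho,k}(i_{\rho,k},j_{\rho,k}))_{\rho,k}$ and passes on $\preceq d$ further letters unchanged.
\end{lemma}

Hashing reduces requests to a common table to this situation.

\begin{lemma}\label{le3}
Let $T$ be a table of $O(K)$ entries in $\{0,\dots,Q-1\}$, and let $N=O(d)$. There is a random program which, for every fixed list of $N$ indices, returns the corresponding entries with probability at least $1-1/(2ln)$. It passes on $\preceq d$ further letters unchanged.
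\end{lemma}

A stage of order $b$ has $\preceq U^2/b$ weights, zeros included. If errors are removed between the stages, each of these weights needs only $\preceq b$ correct digits, whatever the depth of the later stages. This is the idea of the following lemma.

\begin{lemma}\label{le4}
Suppose Assumption \ref{a2} holds. Let a program on $\mathcal X_0\subseteq[0,1]^d$ return a single letter $a(\bx)$, and let $|\alpha_0|,|\alpha_1|\le2$. Then
\[
-\log\Pi\Big\{\theta:\sup_{\bx\in\mathcal X_0}|F_\theta(\bx)-\alpha_1a(\bx)-\alpha_0|\le\frac\eps2\Big\}\preceq K+r^2+L^2 .
\]
\end{lemma}

Combining these lemmas gives our approximation result.

\begin{theorem}\label{th2}
Suppose Assumptions \ref{a1} and \ref{a2} hold. There is a set $\mathcal X_0\subseteq[0,1]^d$ with $\PROB_\bX(\mathcal X_0)\ge1-1/n$ such that
\[
\Pi\Big\{\theta:\sup_{\bx\in\mathcal X_0}|F_\theta(\bx)-\clip_2f^*_\varphi(\bx)|\le\eps\Big\}\ge\exp\Big(-\Lambda^{c_6}\big(\eps^{-4/p}+r^2+L^2\big)\Big).
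\]
\end{theorem}

\section{Lower bound}
The term $d/\sqrt n$ already arises when one has to decide whether an image contains a strong edge. For the window $w$ with upper left pixel $(i,j)$ set
\[
\bu_w=(\mathbf e_{i,j}-\mathbf e_{i+1,j})/\sqrt2,
\]
where the $\mathbf e_{i,j}$ are the standard unit vectors. Each $\bu_w$ is orthogonal to the constant image $\mathbf 1$. Let $G$ be the group of orthogonal matrices $O$ with $O\mathbf 1=\mathbf 1$, and set
\[
m_O(\bx)=\max_{w\in\W}\langle O\bu_w,\bx\rangle .
\]
An equivariant classifier has the same risk on all rotated versions of a problem. As in Wang and Wu (2023), we apply Fano's inequality to these versions. We have to show that enough of them remain different after max-pooling.

\begin{lemma}\label{le5}
Let $\bZ$ be standard normal in $\R^d$ and let $d\ge c_7$. There are $t\in[2,c_8\sqrt{\log d}]$ and $O_1,\dots,O_M\in G$ with $\log M\ge c_9d^2$ such that, for all $a<b$,
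\[
\PROB\{m_{O_b}(\bZ)\ge t+1/t,\ m_{O_a}(\bZ)\le t\}\ge c_{10}.
\]
\end{lemma}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Ball, K. (1997). An elementary introduction to modern convex geometry. In \textit{Flavors of Geometry}.

Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \textit{JMLR} 20.

Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \textit{Neural Comput.} 10.

Batcher, K. (1968). Sorting networks and their applications. \textit{AFIPS Spring Joint Computer Conference}.

Bietti, A., Venturi, L. and Bruna, J. (2021). On the sample complexity of learning under geometric stability. \textit{NeurIPS}.

Franklin, M. and Yung, M. (1992). Communication complexity of secure computation. \textit{STOC}.

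Gr\"unwald, P. and Mehta, N. (2020). Fast rates for general unbounded loss functions: from ERM to generalized Bayes. \textit{JMLR} 21.

Ishai, Y., Kushilevitz, E., Ostrovsky, R. and Sahai, A. (2004). Batch codes and their applications. \textit{STOC}.

Kohler, M., Krzy\.zak, A. and S\"anger, A. (2024). Learning of deep convolutional network image classifiers via stochastic gradient descent and over-parametrization. arXiv:2404.07128.

Kohler, M., Krzy\.zak, A. and Walter, B. (2022). On the rate of convergence of image classifiers based on convolutional neural networks. \textit{Ann. Inst. Statist. Math.} 74. Numbering as in arXiv:2003.01526.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \textit{Ann. Statist.} 49.

Kohler, M. and Langer, S. (2025). Statistical theory for image classification using deep convolutional neural network with cross-entropy loss under the hierarchical max-pooling model. \textit{J. Statist. Plann. Inference}. arXiv:2011.13602.

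Kong, I. and Kim, Y. (2025). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. \textit{JMLR} 26.

Lahoti, A., Karp, S., Winston, E., Singh, A. and Li, Y. (2024). Role of locality and weight sharing in image-based tasks. \textit{ICLR}. arXiv:2403.15707.

Li, Z., Zhang, Y. and Arora, S. (2021). Why are convolutional nets more sample-efficient than fully-connected nets? \textit{ICLR}. arXiv:2010.08515.

Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Learning with invariances in random features and kernel models. \textit{COLT}.

Nagayasu, S. and Watanabe, S. (2023). Bayesian free energy of deep ReLU neural network in overparametrized cases. Preprint.

Nassimi, D. and Sahni, S. (1981). Data broadcasting in SIMD computers. \textit{IEEE Trans. Comput.} 30.

Ng, A. (2004). Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \textit{ICML}.

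Petersen, P. and Voigtlaender, F. (2020). Equivalence of approximation by convolutional neural networks and fully-connected networks. \textit{Proc. Amer. Math. Soc.} 148.

Siegelmann, H. and Sontag, E. (1995). On the computational power of neural nets. \textit{J. Comput. System Sci.} 50.

Smart, N. and Vercauteren, F. (2014). Fully homomorphic SIMD operations. \textit{Des. Codes Cryptogr.} 71.

Tierney, L. (1994). Markov chains for exploring posterior distributions. \textit{Ann. Statist.} 22.

Tsybakov, A. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

Uhlig, D. (1974). On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. \textit{Math. Notes} 15.

Wang, Z. and Wu, L. (2023). Theoretical analysis of inductive biases in deep convolutional networks. \textit{NeurIPS}. arXiv:2305.08404.

Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. \textit{COLT}.

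Zhang, T. (2006). From $\eps$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \textit{Ann. Statist.} 34.
\par}

\appendix
\section{FURTHER PROOFS}
\subsection{Proofs of Section 3}
\noindent\textbf{Proof of Lemma \ref{le1}.}
Set $\Delta_\theta=f_\theta-f^\circ$ and $h_\theta(\bx,y)=\varphi(yf_\theta(\bx))-\varphi(yf^\circ(\bx))$, and let $\|\cdot\|_2$ be the norm of $L_2(\PROB_\bX)$. Since $1/4\le|\varphi'|\le1$ on $[-1,1]$, we have $|\Delta_\theta|/4\le|h_\theta|\le2$.

Let $\pi=1/(1+e^{-f_\theta})$ and $\pi^\circ=1/(1+e^{-f^\circ})$. Then $\pi^\circ$ is the projection of $\eta$ onto the interval $[1/(1+e),e/(1+e)]$, which contains $\pi$. Hence
\[
\EXP\{e^{-h_\theta}|\bX\}=\eta\frac\pi{\pi^\circ}+(1-\eta)\frac{1-\pi}{1-\pi^\circ}
=1+\frac{(\pi-\pi^\circ)(\eta-\pi^\circ)}{\pi^\circ(1-\pi^\circ)}\le1 .
\]
The function $1+\beta(e^{-h}-1)-e^{-\beta h}$ is positive for $h\ne0$. At $h=0$ it vanishes and has second derivative $\beta-\beta^2>0$. So it is at least $ch^2$ on $[-2,2]$, and therefore $\EXP e^{-\beta h_\theta}\le\exp(-c\|\Delta_\theta\|_2^2)$.

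Let $Z_n=\int\exp(-\beta\sum_ih_\theta(\bX_i,Y_i))\,\Pi(d\theta)$. Independence and Fubini's theorem give
\[
\EXP\Big\{Z_n\int e^{cn\|\Delta_\theta\|_2^2}\,\hat\Pi(d\theta)\Big\}
=\int e^{cn\|\Delta_\theta\|_2^2}\,(\EXP e^{-\beta h_\theta})^n\,\Pi(d\theta)\le1 .
\]
By Jensen's inequality, $cn\,\EXP\|\Delta_{\hat\theta}\|_2^2\le-\EXP\log Z_n$. Restricting the integral in $Z_n$ to $\Theta$ and using Jensen's inequality again,
\[
-\EXP\log Z_n\le\beta n\sup_{\theta\in\Theta}\EXP h_\theta-\log\Pi(\Theta).
\]
Finally, wherever $\sgn f_\theta\ne\sgn f^*$ we have $|2\eta-1|=\tanh(|f^*_\varphi|/2)\le|f^\circ|\le|\Delta_\theta|$. Thus $\mathcal E(f_\theta,f^*)\le\|\Delta_\theta\|_2$, and the assertion follows. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{th1} a).}
Let $\Theta$ be the set in Theorem \ref{th2}, and let $\theta\in\Theta$ and $\bx\in\mathcal X_0$. If $|f^*_\varphi(\bx)|\ge1+\eps$, then $f_\theta(\bx)=f^\circ(\bx)$. Otherwise $|f_\theta(\bx)-f^*_\varphi(\bx)|\le2\eps$. The conditional risk $z\mapsto\eta(\bx)\varphi(z)+(1-\eta(\bx))\varphi(-z)$ is minimal at $f^*_\varphi(\bx)$ and has second derivative at most $1/4$. In both cases its value at $f_\theta(\bx)$ therefore exceeds its value at $f^\circ(\bx)$ by at most $\eps^2/2$. Outside $\mathcal X_0$ the difference is at most $2$. Hence
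\[
\mathcal E^\varphi(f_\theta)-\mathcal E^\varphi(f^\circ)\le\eps^2/2+2/n .
\]
Lemma \ref{le1}, Theorem \ref{th2} and $K/n=\eps^2$ give the first bound. The second follows from $n^{1/(p+2)}/\sqrt n=\eps$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{th1} b).}
We first describe a subclass of the model. There is a constant $\kappa>0$ with the following property. If $\psi:\R^4\to[-\kappa,\kappa]$ is $(p,\kappa)$-smooth, then $1/2+\psi$, applied to the upper left $2\times2$ block of a window, is a hierarchical model of level $l$. To see this, let $\zeta$ be infinitely differentiable with compact support and equal to the identity on $[-1/2,1/2]$. Use $g(\bz)=1/2+a\zeta(z_1-1/2)$ on the levels $2,\dots,l$, with a small constant $a>0$, and $g=1/2+a^{1-l}\psi$ on level one.

Fix a nondecreasing, infinitely differentiable $\chi$ with $\chi=-1$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Two Bernoulli distributions with parameters in $[1/2-\delta,1/2+\delta]$, $\delta\le1/4$, have Kullback--Leibler divergence at most $22\delta^2$. For the lemmas of Assouad and Fano see Chapter 2 of Tsybakov (2009).

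\textit{The first term.} Let $k=\lceil n^{1/(2p+4)}\rceil$. Divide $[1/2,1]^4$ into $k^4$ equal cubes with centres $\bz_\nu$. Let $\psi_0$ be a smooth function supported in $(-1,1)^4$ with $\psi_0(0)=1$. For signs $\omega_\nu$ and a small constant $c$, the function
\[
\psi(\bz)=c\,(\chi(2z_4)-1)+c\,k^{-p}\sum_\nu\omega_\nu\psi_0\big(4k(\bz-\bz_\nu)\big)
\]
belongs to the subclass. Here $z_4$ is the lower right pixel of the block.

Let the upper left $2\times2$ block of $\bX$ be uniform on the points $\bz_\nu$, and let all other pixels be zero. Every window but the first has $z_4=0$ and hence the value $1/2-2c$. So $\eta(\bX)=1/2+ck^{-p}\omega_\nu$ if the block equals $\bz_\nu$. Changing one sign changes the law of the sample by a divergence of at most $22c^2nk^{-4-2p}\le22c^2$. A wrong prediction at one point costs $2ck^{-4-p}$. Assouad's lemma gives the lower bound $c'k^{-p}$ for every classifier.

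\textit{The second term.} For bounded $d$ it is dominated by the first, so let $d$ be large. Take $t$ and $O_1,\dots,O_M$ from Lemma \ref{le5}, and set
\[
s=(32\Lambda)^{-1/2},\qquad\delta=c\min\{d/\sqrt n,\Lambda^{-p}\}
\]
with $c$ small. For $O\in G$ let $\PROB_O$ be the distribution on $\R^d\times\{-1,1\}$ given by
\[
\bX=\tfrac12\mathbf 1+s\bZ,\qquad
\eta_O(\bx)=\tfrac12+\delta\,\chi\big(t\,(m_O(\bx)/s-t)\big).
\]
Note that $m_O(\bX)/s=m_O(\bZ)$. On the event in Lemma \ref{le5} we have $\eta_{O_b}(\bX)=1/2+\delta$ and $\eta_{O_a}(\bX)=1/2-\delta$. So the excess risks of any function under $\PROB_{O_a}$ and $\PROB_{O_b}$ add up to at least $2c_{10}\delta$. Consequently its excess risk is below $c_{10}\delta$ for at most one index.

The divergences between the laws of the samples are at most $22n\delta^2\le22c^2d^2\le\frac14\log M$. By Fano's inequality, the expected excess risk of $\hat f_n$ is at least $c_{10}\delta/2$ under some $\PROB_{O_a}$. Now $\PROB_O$ is the image of $\PROB_I$ under $\bx\mapsto O\bx$, where $I$ is the identity. By equivariance the same bound holds under $\PROB_I$.

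Since $\chi$ is nondecreasing, $\eta_I$ is the maximum over the windows of $1/2+\psi$, where
\[
\psi(\bz)=\delta\,\chi\Big(t\Big(\frac{z_1-z_2}{\sqrt2\,s}-t\Big)\Big).
\]
As $t/s=O(\Lambda)$, this function is $(p,O(\delta\Lambda^p))$-smooth and belongs to the subclass.

It remains to condition $\bX$ on $[0,1]^d$, which gives an element of $\mathcal P$. We have $\PROB\{\bX\notin[0,1]^d\}\le2de^{-1/(8s^2)}=2d(nd)^{-4}$. So the joint law of the sample and the test point changes by at most $4(nd)^{-3}$ in total variation. The integrand of the excess risk is at most $2\delta$. For large $d$ the expected excess risk thus remains at least $c_{10}\delta/4$. \hfill$\Box$

\subsection{Proofs of Section 4}
Nonnegative numbers can be carried through a layer unchanged. We use four operations, each of which needs width and depth $\preceq1$.

\begin{itemize}
\item[(N1)] \textit{Boolean circuits with $\preceq1$ gates.} The gates are $\sigma(a+a'-1)$ and $\sigma(1-a)$. This covers every polynomial-time computation on $\preceq1$ bits.

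\item[(N2)] \textit{Multiplication by a bit.} If $a\in\{0,1\}$, $z\in[0,R]$ and $\log R\preceq1$, then $az=\sigma(z-R(1-a))$.

\item[(N3)] \textit{Rounding.} Let $1/(8nd)\le\gamma\le1/8$, and let $z\ge0$ be within $1/2-\gamma$ of a letter $a$. For $k=\log_2\Gamma-1,\dots,0$ compute
\[
y_k=\frac{\sigma(z-2^k+\frac12+\gamma)-\sigma(z-2^k+\frac12-\gamma)}{2\gamma}
\]
and replace $z$ by $\sigma(z-2^ky_k)$. By induction the $y_k$ are exactly the binary digits of $a$. In particular we obtain $a$ itself. Unless stated otherwise, $\gamma=1/8$.

\item[(N4)] \textit{Removing the first letter.} A word $z=[a_0,\dots,a_{b-1}]$ satisfies $0\le z-a_0<1/4$. So (N3) gives $a_0$, and $\sigma((z-a_0)/\xi)=[a_1,\dots,a_{b-1}]$.
\end{itemize}

We also need the following standard routing procedure.

\begin{lemma}\label{le6}
Let $\log m\preceq1$. Consider $m$ records, divided in a fixed way into sources and targets. Each has a key of $\preceq1$ bits, and each source has a value in $[0,\Gamma]$. A network of width $\preceq m$ and depth $\preceq1$ returns, for every target, the sum of the values of the sources with the same key.
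\end{lemma}

\noindent\textbf{Proof.}
Give the targets the value zero and attach to each record its position. Sort the records by key, with sources before targets in case of equal keys. The sorting network of Batcher (1968) does this in $O(\log^2m)$ rounds of disjoint comparisons. Each comparison and exchange is carried out by (N1) and (N2).

Let $\kappa_i$ and $z_i$ be the key and value now at position $i$. For $k=0,\dots,\lceil\log_2m\rceil$ replace, simultaneously for all $i>2^k$,
\[
z_i\quad\text{by}\quad z_i+\mathds 1\{\kappa_{i-2^k}=\kappa_i\}\cdot z_{i-2^k}.
\]
Equal keys are adjacent. Hence after step $k$ the number $z_i$ is the sum of the original values with key $\kappa_i$ at the positions in $(i-2^{k+1},i]$. In the end each target holds the required sum. A second sort restores the original order. \hfill$\Box$

\medskip\noindent\textbf{Proof of Lemma \ref{le2}.}
Since $c_0$ is large, $A,B<Q$.

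\textit{Step 1: one matrix answers $B$ requests.} Fix $\rho$ and omit it from the notation. By interpolation modulo $Q$ there are polynomials $E_k$ and $W_{i,j}$ of degree less than $B$, with coefficients in $\{0,\dots,Q-1\}$, such that
\[
E_k(k')\equiv\mathds 1\{k=k'\},\qquad W_{i,j}(k)\equiv T_k(i,j)\pmod Q
\]
for all $k,k'\in\{1,\dots,B\}$. Define the integer polynomial
\[
S=\sum_{k,k'=1}^BE_k\cdot W_{i_k,j_{k'}}\cdot E_{k'} .
\]
At the point $k$ only the summand $(k,k)$ survives modulo $Q$, so
\begin{equation}\label{diag}
S(k)\equiv T_k(i_k,j_k)\pmod Q .
\end{equation}
The degree of $S$ is less than $3B$. Its coefficients are nonnegative and add up to $S(1)\le B^2(BQ)^3\le Q^8$. Hence the real number $S(\xi)$ is a word of length at most $3B$ whose letters are the coefficients of $S$.

This number is obtained by computing successively
\[
y_j=\sum_{k':\,j_{k'}=j}E_{k'}(\xi),\qquad
z_i=\sum_{j=1}^AW_{i,j}(\xi)\,y_j,\qquad
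(z_{i_k})_{k\le B},\qquad
S(\xi)=\sum_{k=1}^BE_k(\xi)\,z_{i_k}.
\]
All these numbers lie in $[0,\Gamma]$. The first and third steps are instances of Lemma \ref{le6} with $A+B$ records. The second and fourth are single layers whose weights do not depend on the requests. So $S(\xi)$ is computed from $(i_k,j_k)_{k\le B}$ with width $\preceq A+B$ and depth $\preceq1$.

\textit{Step 2: packing.} Two words $z,z'$ of length $b$ are joined by $z+\xi^bz'$. We apply this for $b=1,2,4,\dots,B/2$. There are $\preceq d$ letters in total, so the step from $b$ to $2b$ has width $\preceq d/b$ and is a stage of order $b$. We arrange the joins so as to obtain, for every $k$, the words
\[
[i_{1,k},\dots,i_{B,k}]\qquad\text{and}\qquad[j_{1,k},\dots,j_{B,k}].
\]
The further letters, padded with zeros, are packed in the same way into $\preceq B$ words.

\textit{Step 3: the central stage.} For $\rho=1,\dots,B$ in turn, remove the first letter of each of the $2B$ index words by (N4), and compute $S_\rho(\xi)$ by Step 1. Carry along the shortened words, the words $S_\rho(\xi)$ found so far, and the further words. The depth is $\preceq B$. The width is $\preceq A+B$, and $A+B=O(U/B)$. So this is a stage of order $B$.

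\textit{Step 4: unpacking.} Regard the $\preceq B$ outputs as words of length $4B$. A word of length $2b$ is split into its halves by applying (N4) $b$ times and collecting the letters $a_k$ as $\sum_ka_k\xi^k$ in one more neuron. Doing this for all words takes depth $\preceq b$ and width $\preceq d/b$, so it is a stage of order $b$. We apply it for $b=2B,B,\dots,1$.

All coefficients $s_{\rho,m}$ of the polynomials $S_\rho$ are now available. One layer computes the $B^2$ integers $\sum_ms_{\rho,m}\cdot(k^m\bmod Q)\le Q^9<\Gamma$. We reduce them modulo $Q$ by (N3) and (N1). This is a stage of order one, and by \eqref{diag} it returns the required entries. Altogether there are $O(\log B)$ stages. \hfill$\Box$

\medskip\noindent\textbf{Proof of Lemma \ref{le3}.}
Let $B$ be the smallest power of two with $B^2\ge\max\{2N,d\}$. Let $A$ be the smallest power of two such that $A^2B^2$ is at least the size of $T$. Pad $T$ with zeros and write its indices as pairs $(u,s)$ of vectors over $\mathbb F_2$, of lengths $2\log_2A$ and $2\log_2B$. For a uniformly random linear map $H$ between these two spaces, define $B^2$ subtables of size $A^2$ by
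\[
T_s(u)=T(u,s+Hu).
\]
The request $(u_i,s_i)$ is assigned to the subtable $s_i'=s_i+Hu_i$, and $T_{s_i'}(u_i)=T(u_i,s_i)$. Two different requests are assigned to the same subtable with probability at most $B^{-2}$. So with probability at least $1/2$, request $i$ shares its subtable only with identical requests.

For every $s$ compute the bitwise OR $u(s)$ of those $u_i$ with $s_i'=s$. This is done by applying Lemma \ref{le6} to each bit and taking the minimum of the sum and one. Next compute all $T_s(u(s))$ by Lemma \ref{le2}, passing on the requests and the further letters. Finally apply Lemma \ref{le6} to these values, with source keys $(u(s),s)$ and target keys $(u_i,s_i')$. The steps before and after Lemma \ref{le2} are stages of order one.

Request $i$ receives either $T(u_i,s_i)$ or zero. It receives $T(u_i,s_i)$ whenever $u(s_i')=u_i$, hence with probability at least $1/2$. Repeat the procedure $\lceil\log_2(2lnN)\rceil\preceq1$ times in succession with independent maps $H$, and keep the largest answer to each request. The union bound completes the proof. \hfill$\Box$

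\medskip\noindent\textbf{Proof of Lemma \ref{le4}.}
\textit{Step 1: removing errors between stages.} Consider two consecutive stages, and let $b'$ be four times the smaller of their orders. The words passed between them have length at most $b'$. In front of the later stage we put a network which, for each coordinate, applies (N4) $b'$ times and reassembles the word from the letters found.

Suppose its input is nonnegative and within $\xi^{b'}/8$ of a word of length $b'$. Each application of (N4) multiplies the error by at most $1/\xi$, so the error never exceeds $1/8$. Every number to be rounded is then within $3/8$ of the correct letter. Hence the output is \textit{exactly} the word.

We call a stage together with this prefix a block. A block of order $b$ still satisfies the width and depth bounds of a stage of order $b$. We add a last block, of width and depth $\preceq1$, which rounds the output letter.

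\textit{Step 2: normalisation.} Replace every layer $\sigma(\mathbf W\bz+\mathbf v)$ by $\sigma(2^{-m}(\mathbf W\bz+\mathbf v))$, followed by $m$ layers $\bz\mapsto\sigma(2\bz)$. This does not change the function. We choose $m\preceq1$ such that the rescaled weights are at most $1/U$ in absolute value. The total depth is now $\preceq\sqrt d$ and the width is $\preceq d+\sqrt{K/d}$. For large $c_1$ they are at most $L$ and $r$.

Extend the last block by layers with a single identity neuron until the depth is $L$, and then by the output map $z\mapsto\alpha_1z+\alpha_0$. Let $\theta^*$ be the vector of all weights of the resulting network, zeros included. A block of order $b$ has $\preceq U$ neurons and $\preceq U^2/b$ weights. The last block has $\preceq L$ neurons and weights. All weights are at most $2$ in absolute value, and only $\preceq U+L$ of them exceed $1/U$. Therefore
\begin{equation}\label{norm}
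\|\theta^*\|^2\preceq U+L .
\end{equation}

\textit{Step 3: tolerances.} Take a block of width $w$ and an input with coordinates in $[0,\Gamma]$. Change each weight by at most $\delta\le1$. The values in layer $j$ of the perturbed block are at most $\Gamma(3w+3)^j$. The largest difference $e_j$ between the two blocks in layer $j$, on the same input, satisfies $e_0=0$ and
\[
e_j\le2w\,e_{j-1}+\delta(w+1)\Gamma(3w+3)^{j-1}.
\]
By induction, $e_j\le\delta\,\Gamma(3w+3)^j$. For a block of order $b$ we can thus choose $\delta\le1/U$ with $\log(1/\delta)\preceq b$ such that the output changes by at most $\xi^{4b}/8$. For the last block we choose $\delta\le1/U$ with $\log(1/\delta)\preceq L$ such that it changes by at most $\eps/2$. If $\delta_i$ denotes the tolerance of weight $i$, then
\begin{equation}\label{digits}
\sum_i\log\frac2{\delta_i}\preceq\sum_{\text{blocks}}\frac{U^2}b\cdot b+L^2\preceq U^2+L^2 .
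\end{equation}

Now perturb all blocks within these tolerances, and let $\bx\in\mathcal X_0$. We claim that each block of order $b$ returns the output of its stage in the exact program, up to an error of $\xi^{4b}/8$. For the first block this is the choice of $\delta$. If it holds for one block, then by Step 1 the unperturbed next block maps this inexact input to its exact output. The perturbation adds at most the permitted error, which proves the claim. In the same way, the final output is within $\eps/2$ of $\alpha_1a(\bx)+\alpha_0$.

\textit{Step 4: Gaussian measure.} Place the network in the FNN of width $r$ and depth $L$. We switch off the unused neurons by sign conditions (cf.\ Nagayasu and Watanabe (2023)). For each unused neuron we require that its shift and its weights from the input or from used neurons are negative. Inputs and activations are nonnegative, so by induction over the layers all unused neurons return zero. The weights leaving them are then irrelevant. There are $\preceq r(U+L)$ sign conditions, each of probability $1/2$.

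For each weight of the embedded network, $1/r\le\tau^2\le1$ gives
\[
\Pi\{|\theta_i-\theta_i^*|\le\delta_i\}\ge\frac{\delta_i}2\exp\big(-r\,((\theta_i^*)^2+\delta_i^2)\big).
\]
All conditions concern different weights and are therefore independent. By \eqref{norm}, \eqref{digits} and $\delta_i\le1/U$, the negative logarithm of their joint probability is
\[
\preceq U^2+L^2+r(U+L)\preceq K+r^2+L^2,
\]
where we used $d\le r$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{th2}.}
Let $\eps'$ be a power of two with $c\eps/2<\eps'\le c\eps$, where $c$ is small. Numbers are represented by integer multiples of $\eps'$. Let $h$ be the largest power of two with $h^p\le\eps'$, and divide $[0,1]^4$ into $O(K)$ cubes of side $h$.

For each of the $(4^l-1)/3$ functions $g$ of the model and each cube, take the Taylor polynomial of degree $q$ at the lower corner, and round its coefficients to multiples of $\eps'$. It approximates $g$ on the cube up to $O(\eps')$. After a common shift and division by $\eps'$, the coefficients form a table $T$ of $O(K)$ nonnegative integers. They are of size $O(1/\eps)$, hence less than $Q$.

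The program first digitises the image. Let $\omega$ be uniform on $[0,1]$. Apply (N3) with $\gamma=1/(8nd)$ to $x_{i,j}/\eps'+\omega$, and cap the result at $1/\eps'$. This represents $x_{i,j}$ up to $2\eps'$, unless the argument is within $\gamma$ of $\mathbb Z+1/2$. For fixed $\bx$, the probability that this happens for some pixel is at most $2\gamma d\le1/(2n)$.

Next the program treats the levels $1,\dots,l$ in turn. On each level there are $O(d)$ evaluations of functions $g$, counted over all windows. For each of them we find the cube containing the argument by (N1). We fetch all the coefficients by one application of Lemma \ref{le3}, passing on the arguments. Then we evaluate the polynomials, round, and project onto $[0,1]$, again by (N1).

Since $p\ge1$, each $g$ is Lipschitz continuous with constant $4C$ in the maximum norm. Hence every $f(\bx_w)$ is obtained up to $O(\eps')$. A binary tree of comparisons gives $\eta(\bx)$ with the same accuracy.

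The function $z\mapsto\clip_2\log(z/(1-z))$ is Lipschitz continuous on $[0,1]$, and it can be evaluated in time polynomial in the number of digits. So for small $c$, (N1) yields a letter $a(\bx)$ with
\[
|\eps'a(\bx)-2-\clip_2f^*_\varphi(\bx)|\le\eps/2 .
\]
Apart from the applications of Lemma \ref{le3}, all steps have width $\preceq d$ and depth $\preceq1$. They are stages of order one.

For every fixed $\bx$, the digitisation and all $l$ applications of Lemma \ref{le3} succeed with probability at least $1-1/n$. By Fubini's theorem we can fix $\omega$ and the maps $H$ such that they succeed on a set $\mathcal X_0$ with $\PROB_\bX(\mathcal X_0)\ge1-1/n$. This gives a program on $\mathcal X_0$. Lemma \ref{le4} with $\alpha_1=\eps'$ and $\alpha_0=-2$ completes the proof. \hfill$\Box$

\subsection{Proofs of Section 5}
\noindent\textbf{Proof of Lemma \ref{le5}.}
Set $N=|\W|$. Choose a set $\W_0$ of $N_0=\lfloor N/4\rfloor$ windows whose upper left pixel $(i,j)$ has odd $i$. The vectors $\bu_w$, $w\in\W_0$, are orthonormal. Given $O,O'\in G$, call $w\in\W_0$ \textit{good} if
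\[
\langle O\bu_w,O'\bu_{w'}\rangle\le1/2\qquad\text{for all }w'\in\W .
\]
Call $O$ \textit{far} from $O'$ if at least $N_0/2$ windows are good.

\textit{Step 1: many rotations.} Fix $O'$ and let $O$ be uniform on $G$. Given the images of any other vectors from $\W_0$, the vector $O\bu_w$ is uniform on the unit sphere of a subspace of dimension $k\ge d/2$. Its inner product with a fixed unit vector exceeds $1/2$ with probability at most $e^{-k/8}$ (Lemma 2.2 in Ball (1997)). So $w$ fails to be good with conditional probability at most $de^{-d/16}$. For large $d$,
\[
\PROB\{O\text{ is not far from }O'\}\le2^{N_0}\big(de^{-d/16}\big)^{N_0/2}\le e^{-c_9d^2}.
\]
Hence we can choose $O_1,\dots,O_M$ successively, with $M\ge e^{c_9d^2}$, such that each is far from all its predecessors.

\textit{Step 2: separation.} Let $\phi$ be the standard normal density and $\bar\Phi$ its tail function, so that $\bar\Phi(z)\le\phi(z)/z$ for $z>0$. Define $t$ by
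\[
\phi(t)/t=1/(64N).
\]
Then $t=O(\sqrt{\log d})$, and $t\to\infty$ as $d\to\infty$. In particular we may assume $t\ge2$.

Let $O$ be far from $O'$. For a good window $w$ let $A_w$ be the event that
\begin{itemize}
\item[(i)] $\langle O\bu_w,\bZ\rangle\in[t+1/t,t+2/t]$,
\item[(ii)] $\langle O\bu_{w'},\bZ\rangle\le t$ for all $w'\in\W_0\setminus\{w\}$,
\item[(iii)] $\langle O'\bu_{w'},\bZ\rangle\le t$ for all $w'\in\W$.
\end{itemize}
These events are disjoint, and each implies $m_O(\bZ)\ge t+1/t$ and $m_{O'}(\bZ)\le t$.

The probability of (i) is at least $\phi(t+2/t)/t\ge e^{-3}/(64N)$. Condition on a value $z$ in (i), and note that $z\le3t/2$. By independence, (ii) fails with probability at most $N\bar\Phi(t)\le1/64$.

For (iii) set $\rho_{w'}=\langle O\bu_w,O'\bu_{w'}\rangle\le1/2$. The condition for $w'$ fails with conditional probability at most $\bar\Phi(t-z\max\{\rho_{w'},0\})$. If $\rho_{w'}\le t^{-2}$, this is at most
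\[
\bar\Phi(t-2/t)\le2e^2\phi(t)/t=2e^2/(64N).
\]
Otherwise it is at most $\bar\Phi(t/4)\le e^{-t^2/32}$. The Gram matrix of $(\bu_{w'})_{w'\in\W}$ has unit diagonal, and each row has at most two further nonzero entries, equal to $-1/2$. Its norm is at most $2$, so $\sum_{w'}\rho_{w'}^2\le2$. Hence the second case occurs for at most $2t^4$ windows.

Altogether, (ii) or (iii) fails with conditional probability at most
\[
\frac{1+2e^2}{64}+2t^4e^{-t^2/32}\le\frac12
\]
for large $d$. Therefore
\[
\PROB\{m_O(\bZ)\ge t+1/t,\ m_{O'}(\bZ)\le t\}\ge\sum_{w\text{ good}}\PROB(A_w)\ge\frac{N_0}2\cdot\frac{e^{-3}}{128N}\ge c_{10}.
\]
Taking $O=O_b$ and $O'=O_a$ completes the proof. \hfill$\Box$

\end{document}
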